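# Optimal Transport Merging Turns Saddle Points into Exponential Traps in Decentralized Prompt Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A client's prompts form an unordered set, so it is natural to match them by optimal transport (OT) before averaging them with those of its neighbors. Existing analyses of such merges concern consensus and first-order stationarity. They do not say whether the network learns as well as it would with index-wise averaging. We prove that it can be exponentially slower. On a sparse, rapidly changing expander network of $M$ clients, prompts that have come together stay together for $e^{\Omega(M)}$ rounds, although every client adds isotropic Gaussian noise to every gradient. This holds in every sufficiently large dimension, for all smooth permutation-invariant losses, and for every rule that chooses a matching from the geometry of the centered prompts, including exact OT. As a result, strict saddles that can only be left by splitting a repeated prompt become traps. We also give a loss without spurious local minima on which, from random initialization, index-wise averaging and centralized OT merging both succeed in $O(\log^3M)$ rounds, while decentralized OT merging fails for $e^{\Omega(M)}$ rounds.

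## 1 Introduction

Prompt tuning adapts a frozen model by training a few vectors, which are cheap to exchange in decentralized federated learning (DFL). Since the order of these vectors carries no meaning, averaging them by index can mix unrelated prompts. Nguyen et al. (2026) therefore propose D-FROST, in which each client matches the prompts of its neighborhood by OT and averages the matched prompts. Their analysis addresses consensus and convergence to a neighborhood of stationarity.

The purpose of matching, however, is to learn better prompts, and stationarity cannot certify this. A permutation-invariant loss has stationary points at which several prompts coincide. These are often saddles, and training must leave them for the prompts to specialize. Noisy gradient descent leaves strict saddles in polynomial time, both on one machine and with index-wise averaging on a network. We ask whether OT merging preserves this guarantee, and we show that it does not.

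Index-wise averaging conserves the network mean. A small separation of the prompts that is common to all clients survives every merge, and the gradient amplifies it. Matching has no such conservation law. While the separation is hidden by noise, a fixed fraction of the matchings is wrong, and each merge destroys a fixed fraction of the signal. The gradient restores only a fraction proportional to the step size. The difficulty is to prove this for exponentially many rounds and for an arbitrary rule, which might use its choices to write recoverable labels into the prompts.

**Contributions.** We know of no earlier exponential lower bound on saddle escape caused by matching before averaging. Our results are as follows.

- **(i)** We prove that collapsed prompts stay collapsed for $e^{\Omega(M)}$ rounds under every geometric matching rule and all smooth invariant losses (Theorem 1).
- **(ii)** We deduce that every nondegenerate local minimum of a model with tied prompts traps the full model, whatever the curvature in the splitting directions (Theorem 2).
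- **(iii)** We separate decentralized matching from both index-wise averaging and centralized matching, starting from random initialization (Theorem 3). In this example only the combination of matching and decentralization fails.
- **(iv)** We show that fixing the graph is not a general remedy. Four clients on a ring can be trapped for a time exponential in the prompt dimension (Theorem 4).

## 2 Related Works

### 2.1 Matching Before Averaging

Aligning exchangeable units before averaging is the basis of OT fusion (Singh and Jaggi 2020), FedMA (Wang et al. 2020) and Git Re-Basin (Ainsworth et al. 2023). Weng et al. (2024) align prompts at a server. DIMAT (Saadati et al. 2024) and D-FROST bring alignment to decentralized training and state first-order guarantees.

Without gradient steps, Bishop and Doucet (2021) prove Wasserstein consensus on the real line. Cisneros-Velarde and Bullo (2023) prove it for pairwise gossip of uniform discrete measures in $\mathbb R^d$. Crisostomi et al. (2024) study the inconsistency of pairwise matchings around cycles. Our theorems are compatible with consensus and first-order guarantees, because a trapped network is close to consensus at a stationary point.

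### 2.2 Saddle Points and Collapse

Fukumizu and Amari (2000) and Şimşek et al. (2021) show how minima of smaller networks give rise to saddles of larger ones. Gradient descent can need exponential time to leave saddles (Du et al. 2017), and isotropic noise is the standard cure (Ge et al. 2015; Jin et al. 2021). Vlaski and Sayed (2021) prove polynomial escape for decentralized index-wise averaging. The stochastic collapse of Chen et al. (2023) comes from noise whose transverse part vanishes on a symmetric subspace. Our noise is additive and does not vanish.

Three earlier ideas inform our proofs. The trapped state resembles the disordered phase of kinetic alignment models (Bertin et al. 2006). High-dimensional Gram matrices are nearly Gaussian and so hide geometry (Bubeck et al. 2016). Finally, averaging on a frustrated signed graph contracts to zero (Altafini 2013), which we use in Theorem 4.

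## 3 Preliminaries

### 3.1 Decentralized Federated Learning

In round $t\ge0$, the $M$ clients communicate over a $\kappa$-regular graph $G_t$, where $\kappa\ge1$. The closed neighborhood $N_t(u)$ of client $u$ has $q=\kappa+1$ members. The mixing matrix $W_t$ has entry $1/q$ at $(u,v)$ if $v\in N_t(u)$, and zero otherwise. We write $J=\frac1M\mathbf 1\mathbf 1^\top$.

We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. For an array $y=(y_u)$ indexed by the clients, $\bar y$ is its mean, and
$$\|y\|_1=\frac1M\sum_u|y_u|,\qquad \|y\|_2=\Big(\frac1M\sum_u|y_u|^2\Big)^{1/2}.$$

### 3.2 Prompt Sets and Wasserstein Distance

We store $n\ge2$ prompts as the rows of $Z\in\mathbb R^{n\times d}$. If $\mu_Z$ is the uniform measure on these rows, then
$$W_2^2(\mu_Z,\mu_{Z'})=\frac1n\min_P|Z-PZ'|^2,$$
where $P$ ranges over permutation matrices.

Fix a partition $\mathcal C$ of the row indices into *clusters*, with $p=n-|\mathcal C|\ge1$. Let $H$ be the group of permutations that preserve every cluster, so that $|H|\le(p+1)!$. Define
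$$\Pi=\frac1{|H|}\sum_{P\in H}P,\qquad Z^\circ=Z-\Pi Z .$$
Thus $\Pi Z$ replaces each prompt by its cluster mean, and $Z^\circ$ consists of the centered prompts. For $P\in H$ we have $P\Pi=\Pi P=\Pi$. In the basic case of one cluster, $H$ contains all permutations and $|Z^\circ|^2=n\operatorname{Var}(\mu_Z)$.

## 4 Decentralized Prompt Tuning with Matching

### 4.1 Setup

Client $u$ has a loss $f_u$, and the shared objective is $F=\frac1M\sum_uf_u$. A round consists of a local update and a merge:
$$\tilde Z_u^t=Z_u^t-\eta\nabla f_u(Z_u^t)+\eta\sigma\xi_u^t,\qquad Z_u^{t+1}=\frac1q\sum_{v\in N_t(u)}P_{uv}^t\tilde Z_v^t. \tag{1}$$
Here $\eta,\sigma>0$, the $\xi_u^t$ are independent standard Gaussian matrices, and the $P_{uv}^t$ are permutation matrices. Index-wise averaging takes $P_{uv}=I$. We have three OT rules in mind.

- **Pairwise.** Each $P_{uv}$ minimizes $|\tilde Z_u-P\tilde Z_v|$.
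- **Barycentric.** The permutations minimize $\sum_{v,w}|P_{uv}\tilde Z_v-P_{uw}\tilde Z_w|^2$, with $P_{uu}=I$. The output is the exact Wasserstein barycenter among uniform $n$-point measures.
- **Alternating.** Starting from $\Phi=\tilde Z_u$, the client matches every input to $\Phi$ and replaces $\Phi$ by the matched average, a fixed number of times. This is the D-FROST merge with hard, balanced assignments and no ridge term.

### 4.2 Geometric Merge Rules

**Definition 1.** A rule is *geometric for $\mathcal C$* if it has the following form. Client $u$ draws independent uniform $Q_v\in H$ for $v\in N_t(u)$. It forms the Gram matrix of all rows of the matrices $Q_v\tilde Z_v^\circ$. It applies any measurable map to this Gram matrix to obtain $(\pi_v)\in H^q$, and sets $P_{uv}=\pi_vQ_v$. The map may depend on $u$ and $t$.

The shuffles $Q_v$ express that the order of the prompts carries no information. We place no continuity or computational restriction on the map.

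The three OT rules are geometric when their minimizations are restricted to $H$. Indeed, for $P,P'\in H$,
$$\langle PZ,P'Z'\rangle=\langle\Pi Z,\Pi Z'\rangle+\langle PZ^\circ,P'Z'^\circ\rangle,$$
so their choices depend only on the centered Gram matrix. Ties have probability zero. Inserting the shuffles therefore only reorders the output, and for invariant losses it leaves the law of the unordered sets unchanged.

For one cluster, the restriction to $H$ is vacuous. For several clusters it is automatic near a configuration $Z^*$ whose groups of equal rows are the clusters. Let $g$ be the smallest distance between distinct rows of $Z^*$, and let all inputs lie within $\delta\le g/(4q)$ of $Z^*$. Two inputs matched by an element of $H$ are at distance at most $2\delta$. Any other matching gives distance at least $g-2\delta>2q\delta$. Averages under $H$ remain in the same ball, so all three rules choose permutations in $H$.

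## 5 Theoretical Analysis

We first show that collapse persists, and then derive the consequences for optimization. All proofs are in Appendix A.

### 5.1 Persistence of Collapse

**Assumption 1 (Smooth Invariant Losses).** Each $\nabla f_u$ is $L$-Lipschitz, and $f_u(PZ)=f_u(Z)$ for every permutation $P$.

**Assumption 2 (Graph Mixing).** There are an integer $b\ge1$ and $\rho\in(0,1)$ such that $\|W_{t+b-1}\cdots W_t-J\|_{\rm op}\le\rho$ for all $t$.

Put $\ell=b\lceil4\log d/\log(1/\rho)\rceil$. Trace the inputs of client $u$ backward in time by
$$N_t^0(u)=N_t(u),\qquad N_t^j(u)=\bigcup_{v\in N_t^{j-1}(u)}N_{t-j}(v).$$
Call $u$ *fresh* in round $t\ge\ell$ if $|N_t^\ell(u)|=q^{\ell+1}$. This means that its recent inputs form a tree.

**Assumption 3 (Fresh Neighbors).** In each round $t\ge\ell$ up to the horizon considered, at least half of the clients are fresh.

The graphs are deterministic or independent of all other randomness. We call a network *randomized* if the $G_t$ are independent, their laws are invariant under relabeling the clients, and $\|W_t-J\|_{\rm op}\le\rho$ always holds.

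The main example is the default topology of D-FROST, a new random regular graph in each round, conditioned on the mixing bound. For $\kappa\ge3$ and $\rho>(1+2\sqrt{\kappa-1})/q$, a uniform $\kappa$-regular graph satisfies this bound with probability tending to one (Friedman 2008).

**Lemma 1 (Randomized Networks Are Fresh).** *There is $C=C(\kappa,\rho)$ such that, for $d\ge C$ and $M\ge d^C$, a randomized network satisfies Assumption 3 up to round $T$ with probability at least $1-Te^{-M/d^C}$.*

We measure the spread of the prompts in their widest direction, in units of the noise:
$$S_t=\frac1{\eta\sigma}\sup_{|e|=1}\big\|(Z^t)^\circ e\big\|_2 .$$

**Theorem 1 (Persistence of Collapse).** *There is $C=C(p,\kappa,b,\rho)$ with the following property. Let Assumptions 1–3 hold, let the merge be geometric for $\mathcal C$, and let*
$$d\ge C,\qquad M\ge d^C,\qquad \eta L\le1/d.$$
*If $S_0\le\frac12d^{1/4}$, then with probability at least $1-Te^{-M/d^C}$,*
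$$S_t\le d^{1/4}\quad\text{and}\quad\|(Z^t)^\circ\|_2\le\eta\sigma d^{3/4}\qquad\text{for all }t\le T.$$

With one cluster and fixed $d$, the prompts of a typical client stay within $O(\eta)$ of one another for $e^{\Omega(M)}$ rounds. The model behaves as if it had a single prompt. The theorem assumes nothing about the landscape or the heterogeneity of the data. Its proof also covers minibatch losses, provided each satisfies Assumption 1 and is drawn before the Gaussian noise of its round.

### 5.2 Saddle Points Become Traps

Let $Z^*$ have a repeated row, and let $\mathcal C$ be its partition into groups of equal rows. Suppose that, for some $\lambda,\delta>0$,
$$\langle\nabla F(Y),Y-Z^*\rangle\ge\lambda|Y-Z^*|^2\qquad\text{whenever }Y=\Pi Y\text{ and }|Y-Z^*|\le\delta. \tag{2}$$
This holds at every nondegenerate local minimum of the model in which the repeated prompts are tied. It places no condition on the directions that split them.

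**Theorem 2 (Exponential Escape Time).** *Let Assumptions 1–3 and (2) hold, let $|\nabla f_u(Z^*)|\le\zeta$ for all $u$, and let $d\ge C(p,\kappa,b,\rho)$. Suppose the merge agrees with a geometric rule for $\mathcal C$ whenever its inputs lie within $\delta$ of $Z^*$. There is $c>0$, depending only on $n,d,\kappa,b,\rho,L,\lambda,\delta,\zeta,\sigma$, such that the following holds for $M\ge1/c$ and $\eta\le c/\sqrt M$.*

*If all clients start at a point $Z^0$ with*
$$|\Pi Z^0-Z^*|\le\delta/2,\qquad |(Z^0)^\circ|\le\tfrac12\eta\sigma d^{1/4},$$
*then with probability at least $1-Te^{-cM}$, every client stays within $\delta$ of $Z^*$ up to round $T$.*

By Section 4.2, the theorem applies to all three OT rules once $\delta$ is small. The point $Z^*$ may be a strict saddle with curvature $-L$. If only two prompts coincide, then $p=1$, and the required dimension does not depend on $n$.

### 5.3 An Exponential Separation from Random Initialization

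The network need not start in the trap, because the merge can drive it there. Take one cluster and give every client the loss
$$f(Z)=\tfrac12|Z|^2-2h(|Z^\circ|),\qquad h(r)=\begin{cases}r^2/2,&r\le1,\\ r-1/2,&r\ge1.\end{cases} \tag{3}$$
Its gradient is $Z-2Z^\circ/\max(1,|Z^\circ|)$. This is the identity minus twice a projection onto a convex set, so it is 1-Lipschitz. The critical points are a strict saddle at $0$, with value $0$, and the global minimizers $\{\Pi Z=0,\ |Z^\circ|=2\}$, with value $-1$. The loss is also convex along mixtures of prompt measures, since the variance is concave and $v\mapsto h(\sqrt v)$ is concave and nondecreasing.

**Theorem 3 (Exponential Separation).** *Fix $n,\kappa,\rho,\sigma$ and $d\ge C(n,\kappa,\rho)$. Use the loss (3), the step size $\eta=\log^{-2}M$ and a randomized network. Let the $Z_u^0$ be independent samples from a law on $\{|Z|\le2\}$ that is invariant under orthogonal transformations of $\mathbb R^d$. Put $\mathcal L_t=\frac1M\sum_uf(Z_u^t)$. There are $c,K>0$, independent of $M$, such that each of the following holds with probability tending to one as $M\to\infty$.*

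- *(a) With any geometric rule, $\mathcal L_t\ge-0.01$ for all $K\log\log M\le t\le e^{cM}$.*
- *(b) With index-wise averaging on the same network, $\mathcal L_t\le-0.99$ for all $K\log^3M\le t\le M$.*
- *(c) With the barycentric rule applied to all $M$ clients at a server, $\mathcal L_t\le-0.99$ for all $K\log^3M\le t\le M$.*

Independent initialization produces the misalignment that matching is meant to repair. The theorem even allows every client to start at an independent uniform global minimizer. Decentralized matching then moves the network to the saddle and holds it there.

### 5.4 A Fixed Graph

On a fixed graph, neighbors share their recent noise and Assumption 3 fails. A second mechanism can then operate: the first, random matchings become frozen.

**Theorem 4 (A Trap with Four Clients).** *There is an absolute constant $c>0$ with the following property. Let four clients on a fixed ring use the pairwise rule with $n=2$. Let Assumption 1 hold, with $d\ge1/c$ and $\eta L\le c$. If each client starts with two equal prompts, then with probability at least $\frac13-Te^{-cd}$, the two prompts of every client stay within $5\eta\sigma\sqrt d$ of each other up to round $T$.*

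## 6 Conclusion

Decentralized matching can turn a saddle that index-wise averaging leaves in polylogarithmic time into a trap whose lifetime is exponential in the number of clients. A better OT solver cannot help, since the result covers every geometric rule. In the setting of Theorem 1, a merge that guarantees escape must leave this class, for example by using persistent labels.

Our results concern one local step per round, isotropic Gaussian noise and merges by permutations. They do not cover the entropic, unbalanced solver used in the D-FROST experiments. The constants are large, and Theorems 1–3 make no prediction at the scale of those experiments. The smallest dimension in which the trap occurs remains open.

## Appendix A: Theoretical Analysis (More Details)

We use the bounded-differences inequality (McDiarmid 1989). If changing one of $M$ independent variables changes a function by at most $a$, then each deviation of size $x$ from its mean has probability at most $e^{-2x^2/(Ma^2)}$. For a function of a uniform permutation that changes by at most $a$ under transpositions, the bound is $e^{-x^2/(2Ma^2)}$. We also use the standard Gaussian and Bernstein tail bounds (Vershynin 2018).

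In A.1 and A.2, the constants $c,C$ depend only on $p,\kappa,b,\rho$, and $d$ is large in terms of these parameters. Thus $\ell\le C\log d$ and $q^\ell\le d^C$.

### A.1 Proof of Lemma 1

Fix $t$ and $j\le\ell$. Say that $u$ has a collision at level $j$ if two members of $N_t^{j-1}(u)$ have intersecting closed neighborhoods in $G_{t-j}$. A client without collisions is fresh.

Condition on the later graphs and on the isomorphism type of $G_{t-j}$. Two given clients have intersecting neighborhoods with probability at most $\kappa^2/(M-1)$. The expected number of clients with a collision at level $j$ is therefore at most $q^{2\ell+2}\le M/(4\ell)$.

Each client belongs to at most $q^\ell$ of the sets $N_t^{j-1}(u)$. Transposing two labels of $G_{t-j}$ thus changes the count by at most $2q^\ell$. The count exceeds $M/(2\ell)$ with probability at most $\exp(-M/(128\ell^2q^{2\ell}))$. A union bound over $j$ and $t$ proves the lemma. ∎

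### A.2 Proof of Theorem 1

Condition on the graphs. Identify the range of $I-\Pi$ isometrically with $\mathbb R^p$. The group $H$ acts orthogonally on this space, and its average there is zero. Put $X_u^t=(Z_u^t)^\circ/(\eta\sigma)\in\mathbb R^{p\times d}$. In this subsection, $\xi_u^t$ denotes the centered noise, a standard Gaussian $p\times d$ matrix. Then (1) gives
$$A_u^t=X_u^t+E_u^t,\qquad\tilde X_u^t=A_u^t+\xi_u^t,\qquad X_u^{t+1}=\frac1q\sum_{v\in N_t(u)}P_{uv}^t\tilde X_v^t, \tag{4}$$
where $E_u^t=-(\nabla f_u(Z_u^t))^\circ/\sigma$. Invariance of $f_u$ implies $(\nabla f_u(\Pi Z))^\circ=0$, so
$$|E_u^t|\le\eta L|X_u^t|. \tag{5}$$

Let $R=d^{1/4}$ and $k=qp$. Call round $t$ *calm* if $S_{t'}\le R$ for all $t'\le t$. Summing over a basis of $\mathbb R^d$ and using (5), we have in a calm round
$$\|X^t\|_2\le R\sqrt d,\qquad\|E^t\|_2\le d^{-1/4},\qquad\sup_{|e|=1}\|A^te\|_2\le R+1. \tag{6}$$
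By Assumption 2, a product of at least $\ell$ consecutive mixing matrices is within $d^{-4}$ of $J$ in operator norm.

**Step 1. Neighborhoods carry little information about labels.** Let $\mathbf A$ be the $k\times d$ matrix that stacks the $A_v^t$ for $v\in N_t(u)$. Call $u$ *ambiguous* in round $t$ if
$$|\mathbf A\mathbf A^\top-\alpha I|\le C_1\sqrt d\qquad\text{for some }\alpha\in[0,d].$$
This property is determined before the noise of round $t$ is drawn.

**Lemma 2 (Many Clients Are Ambiguous).** *There is a constant $C_1$ such that, for each $t\ge\ell$, the following holds outside an event of probability at most $\ell\exp(-cM/(\ell^2q^{2\ell}))$. If round $t$ is calm, then at least $M/4$ clients are ambiguous in it.*

*Proof.* Let $u$ be fresh. For $0\le j\le\ell$, let $\mathbf A_j,\mathbf E_j,\boldsymbol\xi_j$ stack the corresponding matrices of round $t-j$ over $N_t^j(u)$.

Let $U_j$ be the linear map obtained by composing the merges from level $j$ up to level $0$, with $U_0=I$. Because the inputs form a tree, each block column of $U_j$ has one nonzero block. Its position is fixed by the graphs, and it equals $q^{-j}P$ for some $P\in H$. Hence $U_j$ belongs to a deterministic set $\mathcal U_j$ with
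$$|\mathcal U_j|\le|H|^{q^{j+1}},\qquad UU^\top=q^{-j}I\quad(U\in\mathcal U_j).$$
Put $V_j=U_j\mathbf A_j$, $\Xi_j=U_j\boldsymbol\xi_j$ and $D_j=U_{j-1}\mathbf E_{j-1}$. By (4),
$$V_0=\mathbf A,\qquad V_{j-1}=V_j+\Xi_j+D_j. \tag{7}$$
We bound three contributions, discarding at most $M/16$ clients for each.

*Gradients.* We have
$$|D_j|\le q\sum_v(W_t\cdots W_{t-j+1})_{uv}|E_v^{t-j+1}|.$$
By (6), the sum of the right-hand sides over $j$ has client average at most $q\ell d^{-1/4}\le1/16$. So $\sum_j|D_j|\le1$ for all but $M/16$ of the fresh clients.

*The old state.* Write $\mathcal W=W_t\cdots W_{t-\ell}$ and $A_v=A_v^{t-\ell}$. Since $V_\ell$ has $k$ rows,
$$|V_\ell|\le q\sqrt k\,\omega_u,\qquad\omega_u:=\sup_{|e|=1}\sum_v\mathcal W_{uv}|A_ve|.$$
Let $\Sigma_v=A_v^\top A_v$ if $|A_v|\le d^2$, and $\Sigma_v=0$ otherwise. By Cauchy–Schwarz,
$$\omega_u\le\Big\|\sum_v\mathcal W_{uv}\Sigma_v\Big\|_{\rm op}^{1/2}+d^{-2}\sum_v\mathcal W_{uv}|A_v|^2 .$$
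We have $\|\bar\Sigma\|_{\rm op}\le4R^2$ by (6), and $\|(\mathcal W-J)\Sigma\|_2\le d^{-4}\cdot d^4=1$. Hence
$$\|\omega\|_1\le(4R^2+1)^{1/2}+4R^2/d\le4R.$$
So $|V_\ell|\le CR$ for all but $M/16$ of the fresh clients.

*Recent noise.* Fix $j\ge1$ and condition on everything before the noise of round $t-j$. This fixes $\mathbf A_j$. For each $U\in\mathcal U_j$, the matrix $q^{j/2}U\boldsymbol\xi_j$ is a standard Gaussian $k\times d$ matrix. Apply the Bernstein and Gaussian tail bounds entrywise, with tail probability $e^{-C'q^j}$, and take a union bound over $\mathcal U_j$. For large enough $C'$, with probability at least $1-2^{-j}/32$, every $U\in\mathcal U_j$ satisfies
$$\big|U\boldsymbol\xi_j\boldsymbol\xi_j^\top U^\top-q^{-j}dI\big|\le C(\sqrt d\,q^{-j/2}+1),\qquad\big|U\boldsymbol\xi_j\mathbf A_j^\top U^\top\big|\le C|U\mathbf A_j|. \tag{8}$$
This union bound accounts for every choice that the rule could make.

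Each $\xi_v^{t-j}$ affects (8) for at most $q^{j+1}$ clients. By bounded differences, at most $2^{-j}M/32+M/(32\ell)$ fresh clients violate (8), except with probability $\exp(-cM/(\ell^2q^{2\ell}))$. Summing over $j$ discards at most $M/16$ clients.

At least $M/2-3M/16\ge M/4$ clients remain. For each of them, taking the trace in (8) gives $|\Xi_j|\le C(\sqrt d\,q^{-j/2}+1)$. Then (7) gives
$$|V_j|\le C(R+\ell+\sqrt d\,q^{-j/2})\le C\sqrt d.$$
Let $\alpha=d\sum_{j=1}^\ell q^{-j}\le d$. Telescoping $V_{j-1}V_{j-1}^\top-V_jV_j^\top$, we obtain
$$|V_0V_0^\top-\alpha I|\le|V_\ell|^2+\sum_{j=1}^\ell\Big(|\Xi_j\Xi_j^\top-q^{-j}dI|+2|\Xi_jV_j^\top|+C\sqrt d\,|D_j|\Big).$$
By (8), the right-hand side is at most $C(R^2+\sqrt d+\ell R+\ell^2)\le C_1\sqrt d$. ∎

**Step 2. Ambiguous clients make mistakes.** For a unit vector $e$, define
$$\operatorname{gap}_u(e)=\frac1q\sum_{v\in N_t(u)}|\tilde X_v^te|-|X_u^{t+1}e| .$$
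The triangle inequality shows that $\operatorname{gap}_u(e)\ge0$.

**Lemma 3 (Cancellation).** *There is a constant $\epsilon\in(0,1]$ with the following property. Suppose $u$ is ambiguous and $|A_v^te|\ge R/2$ for all $v\in N_t(u)$. Conditionally on the past, $\operatorname{gap}_u(e)\ge R/(8q)$ with probability at least $\epsilon$.*

*Proof.* Choose a $(k+1)$-dimensional subspace of $\mathbb R^d$ that contains $e$ and the rows of $\mathbf A$. Split the stacked noise as $\xi'+\xi''$ along this subspace and its orthogonal complement. The two parts are independent, and $|\xi'|\le1$ with probability at least $c$.

Condition on such a value of $\xi'$. The vectors $y_v=\tilde X_v^te$ are now fixed and satisfy $|y_v|\ge R/4$. Since $|\mathbf A|\le C\sqrt d$, the Gram matrix of the unshuffled inputs is
$$\Gamma=\alpha I+\Delta+\Lambda,\qquad|\Delta|\le C_2\sqrt d.$$
Here $\Delta$ is fixed, and $\Lambda=\xi''\xi''^\top$ is a $k\times k$ Wishart matrix with $m=d-k-1$ degrees of freedom.

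The Wishart density is proportional to $(\det\Lambda)^{(m-k-1)/2}e^{-\operatorname{tr}\Lambda/2}$ on positive definite matrices. Hence $B=(\Lambda-mI)/\sqrt m$ has density
$$c_m\det(I+B/\sqrt m)^{(m-k-1)/2}e^{-\sqrt m\operatorname{tr}B/2}=c_m\,e^{-|B|^2/4+o(1)},$$
uniformly on bounded sets as $m\to\infty$. Since $\mathbb E|B|^2=k(k+1)$, half of the mass lies in a fixed ball, so $c_m$ is bounded below. The density is therefore at least $c$ on the ball of radius $2C_2+1$.

It follows that the law of $\Gamma$ dominates a constant multiple of the uniform law $\nu$ on the ball of radius $\sqrt m$ around $(\alpha+m)I$, in the space of symmetric matrices. The law $\nu$ is invariant under orthogonal conjugation.

Let $Q$ be the block-diagonal matrix of the shuffles $Q_v$. The rule sees $Q\Gamma Q^\top$. If $\Gamma$ has law $\nu$, this matrix is independent of $Q$. The permutations $P_{uv}=\pi_vQ_v$ are then independent and uniform on $H$. Under the true law, every tuple in $H^q$ is therefore chosen with probability at least $c$.

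For independent uniform $P_v\in H$, we have $\mathbb E|\sum_vP_vy_v|^2=\sum_v|y_v|^2$, because $\mathbb EP_v=0$. Some tuple thus satisfies $|\sum_vP_vy_v|\le(\sum_v|y_v|^2)^{1/2}$. The function $\sum_va_v-(\sum_va_v^2)^{1/2}$ is nondecreasing in each $a_v\ge0$. For this tuple,
$$q\operatorname{gap}_u(e)\ge(q-\sqrt q)R/4\ge R/8.\qquad∎$$

**Step 3. The mistakes contract the network in every direction.** Stack the noise of a round into an $Mp\times d$ Gaussian matrix. Since $M\ge d$, its operator norm is at most $3\sqrt{Mp}$ with probability at least $1-e^{-cM}$. In a calm round, this and (6) give
$$\sup_{|e|=1}\big(\|E^te\|_2+\|\xi^te\|_2\big)\le C_0:=3\sqrt p+1. \tag{9}$$
Put $\theta=\epsilon/(512q)$.

**Lemma 4 (Contraction of the First Moment).** *For each $t$, the following holds outside an event of probability at most $(3/\theta)^de^{-cM}$. If round $t$ is calm, satisfies (9), and has at least $M/4$ ambiguous clients, then*
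$$\sup_{|e|=1}\|X^{t+1}e\|_1\le(1-2\theta)R.$$

*Proof.* Condition on the past, fix a unit vector $e$, and let $a_v=|A_v^te|$. Double stochasticity of $W_t$ gives
$$\|X^{t+1}e\|_1=\|\tilde X^te\|_1-\frac1M\sum_u\operatorname{gap}_u(e). \tag{10}$$

Suppose first that at least $M/(8q)$ clients have $a_v<R/2$. Then
$$2R\|a\|_1=R^2+\|a\|_2^2-\|a-R\|_2^2\le R^2+(R+1)^2-\frac{R^2}{32q}.$$
By (9) and (10), $\|X^{t+1}e\|_1\le R+2+C_0-R/(64q)$.

Otherwise, at most $M/8$ neighborhoods contain such a client, so Lemma 3 applies to at least $M/8$ clients. The noise and shuffles of one client affect at most $q$ gaps. By bounded differences, at least $\epsilon M/16$ gaps are at least $R/(8q)$, except with probability $e^{-cM}$. Now (10) gives $\|X^{t+1}e\|_1\le R+C_0-4\theta R$.

In both cases $\|X^{t+1}e\|_1\le(1-3\theta)R$ for large $d$. Apply this to a $\theta$-net of the unit sphere with at most $(3/\theta)^d$ points. Since $e\mapsto\|X^{t+1}e\|_1$ is a seminorm, its supremum on the sphere is at most $(1-3\theta)R/(1-\theta)\le(1-2\theta)R$. ∎

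**Step 4. Closing the induction.** Exclude the exceptional events of Lemmas 2 and 4 and of the Gaussian norm bound in all rounds $t<T$. For $M\ge d^C$ with $C$ large enough, their total probability is at most $Te^{-M/d^C}$.

Suppose round $t-1$ is calm. For every $t'<t$, (4) gives
$$|X_u^{t'+1}e|\le\sum_v(W_{t'})_{uv}\big(|X_v^{t'}e|+|E_v^{t'}e|+|\xi_v^{t'}e|\big). \tag{11}$$
If $t\le2\ell$, then (9) and (11) give $S_t\le R/2+2\ell C_0\le R$.

If $t>2\ell$, iterate (11) over the last $\ell$ rounds, whose product of mixing matrices is within $d^{-4}$ of $J$. Lemmas 2 and 4 apply to round $t-\ell-1$. Thus, for every unit $e$,
$$\|X^te\|_2\le\|X^{t-\ell}e\|_1+d^{-4}R+C_0\ell\le(1-2\theta)R+1+C_0\ell\le R.$$
The last inequality holds because $R=d^{1/4}$ and $\ell\le C\log d$. So round $t$ is calm. The second conclusion of the theorem follows from (6). ∎

### A.3 Proof of Theorem 2

Consider the process that uses the geometric rule on all inputs. It suffices to show that its states and messages stay within $\delta$ of $Z^*$, since the two processes then coincide. Implied constants may depend on the parameters listed in the theorem.

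Invariance gives $\nabla F(Y)=\Pi\nabla F(Y)$ when $Y=\Pi Y$. Together with (2), this implies $\nabla F(Z^*)=0$.

By Theorem 1 and Gaussian tails, with probability at least $1-Te^{-cM}$, all the rounds considered satisfy
$$\|(Z^t)^\circ\|_2=O(\eta),\qquad\|\xi^t\|_2\le2\sqrt{nd},\qquad\sigma|\bar\xi^t|\le\lambda\delta/8 .$$
Let $Y_u^t=\Pi Z_u^t$. We prove by induction that $|\bar Y^t-Z^*|\le\delta/2$ and that all states lie within $\delta$ of $Z^*$.

Assume this up to round $t$. All gradients so far have norm at most $\zeta+L\delta$, so each local update has $\|\cdot\|_2$-size $O(\eta)$. Since $\Pi P=\Pi$ on $H$, the $Y_u$ are averaged index-wise. They start equal, so Assumption 2 gives $\|Y^{t'}-\bar Y^{t'}\|_2=O(\eta)$ for $t'\le t+1$. By smoothness,
$$\big|\bar Y^{t+1}-\bar Y^t+\eta\nabla F(\bar Y^t)\big|\le O(\eta^2)+\eta\lambda\delta/8\le\eta\lambda\delta/4 .$$

For $\eta\le\lambda/L^2$, condition (2) shows that a gradient step from $\bar Y^t$ shrinks the distance to $Z^*$ by the factor $1-\eta\lambda/2$. Hence $|\bar Y^{t+1}-Z^*|\le\delta/2$.

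Finally, $\max_u|y_u|\le\sqrt M\|y\|_2$ for any array $y$. Every $\tilde Z_u^t$ and $Z_u^{t+1}$ is therefore within $\delta/2+O(\eta\sqrt M)\le\delta$ of $Z^*$. ∎

### A.4 Proof of Theorem 3

All asymptotics are for $M\to\infty$.

**Part (a).** Use the notation of (4), with $p=n-1$, and condition on the graphs. The initialization, loss, noise and rule are all invariant under orthogonal transformations of $\mathbb R^d$. Hence so is the law of each $X_u^t$ and $\tilde X_u^t$.

Call a state $X_u^t$ *clean* if it has $q^t$ distinct ancestors at time $0$. Its $q$ parents are then clean, and their messages are independent. For two such messages,
$$\mathbb E|\tilde X_v\tilde X_w^\top|^2=\frac1d\,\mathbb E|\tilde X_v|^2\,\mathbb E|\tilde X_w|^2 .$$
For any permutations, $\langle P\tilde X_v,P'\tilde X_w\rangle\le\sqrt p\,|\tilde X_v\tilde X_w^\top|$. Let $m_t$ be the largest value of $\mathbb E|X_u^t|^2$ over clean states, or zero if there are none. Expanding the square in (4) and using (5),
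$$m_{t+1}\le\Big(\frac1q+\sqrt{p/d}\Big)\big((1+\eta)^2m_t+pd\big)\le\tfrac23(m_t+pd).$$
Since $m_0\le4/(\eta\sigma)^2$, we have $m_{t_1}\le3pd$ at a deterministic time $t_1=O(\log\log M)$. By invariance, clean states at this time satisfy $\mathbb E[X_u^\top X_u]\preceq3pI$.

We have $q^{t_1}=M^{o(1)}$. The collision count in A.1 and Markov's inequality show that, with probability tending to one, at most $\sqrt M$ states at time $t_1$ are not clean. By (4) and Minkowski's inequality, every state at this time has fourth moment $M^{o(1)}$. Each state is also independent of all but $M^{o(1)}$ of the others, taken one at a time.

Chebyshev's inequality, applied entrywise to $\frac1M\sum_uX_u^\top X_u$, now gives
$$S_{t_1}^2\le3p+1\le\sqrt d/4$$
with probability tending to one. Apply Lemma 1 and Theorem 1 from round $t_1$. Since $f(Z)\ge-\frac12|Z^\circ|^2$, we obtain
$$\mathcal L_t\ge-\tfrac12\eta^2\sigma^2d^{3/2}=-o(1)\qquad\text{for }t_1\le t\le e^{cM}.$$

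**Common facts for (b) and (c).** Let $r_t=|(\bar Z^t)^\circ|$. With probability tending to one, $|\bar\xi^t|\le M^{-1/3}$ and $\|\xi^t\|_2\le2\sqrt{nd}$ for all $t\le M$. In both cases,
$$\Pi\bar Z^{t+1}=(1-\eta)\Pi\bar Z^t+\eta\sigma\Pi\bar\xi^t,$$
so $\Pi\bar Z^t=o(1)$ after $\log^3M$ rounds.

An exact gradient step changes $r$ to $r+\eta\min(r,2-r)$. We will show that, at some time $O(\log^3M)$, we have $r_t\in[1/2,3]$, and that from then on the clients are within $o(1)$ of their mean and
$$r_{t+1}=r_t+\eta\big(\min(r_t,2-r_t)+o(1)\big) \tag{12}$$
uniformly for $t\le M$. This implies $r_t=2+o(1)$ after another $O(\log^3M)$ rounds, and hence $\mathcal L_t=-1+o(1)$.

**Part (b).** The update is
$$Z^{t+1}=W_t\big((1-\eta)Z^t+\eta g^t+\eta\sigma\xi^t\big),\qquad g_u^t=\frac{2(Z_u^t)^\circ}{\max(1,|(Z_u^t)^\circ|)}.$$
In particular $|g_u^t|\le2$, and $r_t\le3$ for all $t\le M$.

For a product $\mathcal W$ of $j$ mixing matrices, each row of $\mathcal W-J$ has Euclidean norm at most $\rho^j$ and absolute sum at most $\min(2,\sqrt M\rho^j)$. Unroll the expression for $Z_u^t-\bar Z^t$. It has three parts:

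- The initial states contribute $o(1)$ for $t\ge t_0$, where $t_0=O(\log M)$.
- The terms $g$ contribute $O(\eta\log M)$.
- The noise contributes a Gaussian matrix with entry variance $O(\eta^2)$. With probability tending to one, its norm is at most $\eta\log M$ for all $u$ and all $t\le M$.

Thus $\max_u|Z_u^t-\bar Z^t|=o(1)$ for $t_0\le t\le M$, and smoothness gives (12).

As long as $r_t\le1/2$ and $t\ge t_0$, every client lies in the quadratic region of $f$. The centered mean then obeys exactly
$$(\bar Z^{t+1})^\circ=(1+\eta)(\bar Z^t)^\circ+\eta\sigma(\bar\xi^t)^\circ .$$
Conditionally on the state at $t_0$, the solution of this linear recursion $j$ rounds later is Gaussian. Its variance in each centered coordinate is at least $(1+\eta)^{2j-2}\eta^2\sigma^2/M$, which tends to infinity for $j=\lceil2\log^3M\rceil$. So $r_t$ exceeds $1/2$ by then, with probability tending to one.

**Part (c).** After the first round, all clients hold the same set. The barycentric rule maximizes the norm of the matched average, so it maximizes $r_{t+1}$.

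In the first round, compare it with the permutations that put each client's prompt of largest first coordinate in the first row. The $(1,1)$ entry of the resulting centered average is a mean of $M$ independent, identically distributed variables of bounded variance. Their expectation is at least
$$\tfrac1n\,\mathbb E\big|(\tilde Z_u^0)_{11}-(\tilde Z_u^0)_{21}\big|\ge c\eta,$$
because of the Gaussian noise. Hence $c\eta/2\le r_1\le3$ with probability tending to one, where the upper bound follows from the triangle inequality.

For $t\ge1$, put $a=r_t+\eta\min(r_t,2-r_t)$. Comparison with the identity permutations gives the lower bound below, and Jensen's inequality gives the upper bound:
$$a-\eta\sigma|\bar\xi^t|\le r_{t+1}\le\big(a^2+2a\eta\sigma|\bar\xi^t|+\eta^2\sigma^2\|\xi^t\|_2^2\big)^{1/2}.$$
Since $M^{-1/3}=o(\eta)$, the sequence grows by a factor of at least $1+\eta/2$ per round until it reaches $1/2$. This takes $O(\log^3M)$ rounds. From then on, the two bounds give (12). ∎

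### A.5 Proof of Theorem 4

Here $p=1$, and $H$ acts as $\{\pm1\}$. In the notation of (4), $X^0=0$, $P_{uu}=1$, and $P_{uv}=\operatorname{sign}\langle\tilde X_u,\tilde X_v\rangle$. We view $X$ as a $4\times d$ matrix.

In round $0$, the four edge signs are those of $\langle\xi_u^0,\xi_v^0\rangle/\sqrt d$. By the central limit theorem, these variables converge jointly to independent standard Gaussians. For large $d$, the product of the signs is therefore $-1$ with probability at least $1/3$.

Fix one of the eight sign patterns with product $-1$, and let $B$ be its signed adjacency matrix. Then $B^2=2I$, so $V=(I+B)/3$ has operator norm $(1+\sqrt2)/3<0.81$. Define, without any conditioning,
$$\hat X^0=\xi^0,\qquad\hat X^t=V\hat X^{t-1}+\xi^t .$$
The columns of $\hat X^t$ are independent Gaussians with covariance $\sum_{j\le t}V^{2j}=a_tI+b_tB$. Here $a_t\le3$. Every power of $V$ is a nonnegative combination of $I$ and $B$, and $V^2=(3I+2B)/9$, so $b_t\ge2/9$ for $t\ge1$.

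By Bernstein's inequality, with probability at least $1-Te^{-cd}$, all eight patterns satisfy
$$|\hat X^t|\le4\sqrt d\quad(0\le t<T),\qquad B_{uv}\langle\hat X_u^t,\hat X_v^t\rangle\ge d/9\quad(1\le t<T,\ uv\text{ an edge}).$$

Work on this event, and suppose round $0$ selects the pattern $B$. Let $\delta_t=|\tilde X^t-\hat X^t|$, so that $\delta_0=0$. If all rounds before $t$ use $B$, then (5) gives
$$\delta_t\le0.81\,\delta_{t-1}+\eta L(4\sqrt d+\delta_{t-1}).$$
For small enough $\eta L$, induction gives $\delta_t\le\sqrt d/100$. Each edge inner product then differs from that of $\hat X^t$ by less than $d/9$, so round $t$ also uses $B$.

The signs therefore never change, and $|X^t|\le0.81\cdot4.01\sqrt d$ for all $t\le T$. The two prompts of client $u$ are at distance $\sqrt2\,\eta\sigma|X_u^t|\le5\eta\sigma\sqrt d$. ∎
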